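# A SHORT PROOF OF THE LYAPUNOV CHARACTERIZATIONS OF OUTPUT STABILITY FOR RETARDED FUNCTIONAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Karafyllis, Pepe and Jiang that characterizes Robust Global Asymptotic Output Stability of uncertain time-varying retarded systems by Lyapunov functionals. As in their work, the right-hand side is piecewise continuous in time and, on bounded sets, is bounded and one-sided Lipschitz, uniformly in the disturbance. The output map is Lipschitz on bounded sets. The Lyapunov functional is a single supremum, and one estimate gives its finiteness, its upper bound and its regularity in state and time. The uniform version of the theorem and the same authors' characterizations of Input-to-Output Stability are also proved, under their hypotheses.

## 1. Introduction

Converse Lyapunov theorems are a basic tool of robust stability theory; see [10] for their history. In particular, they underlie the Lyapunov characterization of Input-to-State Stability [16]. For Retarded Functional Differential Equations (RFDEs), Karafyllis, Pepe and Jiang [8] proved such a theorem for the uncertain system

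$$\dot x(t)=f(t,x_t,d(t)),\qquad Y(t)=H(t,x_t),\qquad d(t)\in D. \tag{1.1}$$

Here $x(t)\in\mathbb R^n$, and $x_t$ is the history of length $r>0$. The set $D\subseteq\mathbb R^l$ is non-empty, the output lies in a normed space $\mathcal Y$, and $f(t,0,d)=0$, $H(t,0)=0$. Their main result, Theorem 3.5 in [8], characterizes non-uniform in time Robust Global Asymptotic Output Stability (RGAOS). From it and its uniform version they derive characterizations of Input-to-Output Stability (IOS) for

$$\dot x(t)=f(t,x_t,u(t),d(t)),\qquad Y(t)=H(t,x_t),\qquad u(t)\in U,\quad d(t)\in D, \tag{1.2}$$

where $0\in U\subseteq\mathbb R^m$ and $f(t,0,0,d)=0$.

The necessity proof in [8] first obtains a $KL$ estimate from [5] and applies Sontag's $KL$ lemma [15]. It then builds a sequence of truncated functionals, proves by separate arguments that they are regular in the state and in time, and sums a weighted series. The sufficiency proof establishes absolute continuity along solutions with $C^1$ initial data, extends the resulting estimates by density, and invokes three comparison lemmas. The series is also used in the monograph [7] and in the recent work of Bachmann and Mironchenko [1]. In [1], a plain supremum gives a possibly discontinuous Lyapunov function, and truncation and summation are then used to obtain a Lipschitz one.

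In this work we show that the plain supremum

$$V(t,x)=\sup_{s\ge0,\ d}\ e^{s}\,a_1\big(\|H(t+s,\phi(t+s,t,x;d))\|_{\mathcal Y}\big) \tag{1.3}$$

already has every required property, where $\phi$ is the flow and $a_1$ is a piecewise linear function with explicit slopes. The proof needs no preliminary $KL$ estimate, $KL$ lemma, truncation or series, and no separate treatment of the time variable. For sufficiency we work with step disturbances. A first-contact argument then replaces the absolute continuity, density and comparison lemmas. Apart from elementary analysis, only the existence and continuation theorem for RFDEs is quoted.

Several ingredients have earlier sources.

* Suprema like (1.3) go back to Yoshizawa [18]; for this form see Teel and Praly [17].
* Flattening a comparison function at zero to offset the sensitivity of the flow is the idea of Massera's lemma [12], where it is applied to an integral. Our slopes are chosen diagonally, as are the weights of the series in [8].
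* Reduction to piecewise constant signals was used by Haidar and Pepe [3] for Lipschitz switching retarded systems.
* That robust forward completeness and attractivity imply RGAOS is due to Karafyllis [5]. Here it is a by-product of the construction.

Our contribution is to combine these ideas so that the steps listed above become unnecessary.

Section 2 contains the hypotheses and the elementary lemmas. Section 3 states the main theorem and its uniform version (Theorems 3.5 and 3.6 in [8]). Section 4 states the IOS characterizations (Theorems 4.3 and 4.4 in [8]), and Section 5 concludes. The four theorems are proved in the Appendix. **The proof of the main theorem consists of Lemmas 2.3–2.6 and the first proof in the Appendix.** The Razumikhin conditions of [8] are not discussed.

**Notations**

* $\mathbb R^+=[0,\infty)$. For $\tau\ge0$, $X_\tau=C^0([-r-\tau,0];\mathbb R^n)$ with the maximum norm $\|\cdot\|$, and $X=X_0$. We write $x_t(\theta)=x(t+\theta)$, $\theta\in[-r,0]$.
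* $B_R=\{(t,x)\in\mathbb R^+\times X: t\le R,\ \|x\|\le R\}$ and $U_R=\{u\in U:|u|\le R\}$.
* $\omega_x(h)=\sup\{|x(\theta)-x(\theta')|:|\theta-\theta'|\le h\}$. The upper right Dini derivative is $D^+$.
* $K$, $K_\infty$, $KL$ are the usual comparison classes. $K^+$ is the class of positive continuous functions on $\mathbb R^+$. $\mathcal E$ is the class of non-negative, continuous, integrable functions on $\mathbb R^+$ that tend to $0$ at infinity.
* A *disturbance* is any measurable map $d:\mathbb R^+\to D$. The locally essentially bounded ones form $M_D$. The right-continuous ones with finitely many discontinuities in each bounded interval form $\tilde M_D$. A *step disturbance* is a piecewise constant element of $\tilde M_D$; it also belongs to $M_D$.

We use the following elementary facts freely. A non-decreasing function $\mathbb R^+\to\mathbb R^+$ has a continuous non-decreasing majorant, which can be taken in $K_\infty$ if the function tends to $0$ at $0$. A function in $K_\infty$ or $K^+$ has a locally Lipschitz minorant in the same class.

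## 2. Main Assumptions and Preliminaries

For (1.1) we assume that there are constants $L_R$, non-decreasing in $R\ge0$, such that the following hold.

**(H1)** $f(t,\cdot,\cdot)$ is continuous for each $t$, and for $(t,x),(t,y)\in B_R$, $d\in D$,
$$\langle x(0)-y(0),\,f(t,x,d)-f(t,y,d)\rangle\le L_R\|x-y\|^2 .$$

**(H2)** $|f|\le L_R$ on $B_R\times D$.

**(H3)** $f$ is continuous on $(\mathbb R^+\setminus A)\times X\times D$, where $A$ has finitely many points in each bounded interval. Moreover, $f(\cdot,x,d)$ is right-continuous for each $(x,d)$.

**(H4)** $\|H(t,x)-H(t',x')\|_{\mathcal Y}\le L_R(|t-t'|+\|x-x'\|)$ on $B_R$.

These are hypotheses (H1)–(H3) and (H5) of [8]. Its remaining hypothesis, on the smallness of $f$ near $x=0$, is not needed.

We quote the following from the Carathéodory theory [4, Chapter 2]. Under (H1)–(H3), for every disturbance and every initial pair $(t_0,x_{t_0})$ there is a maximal solution, locally absolutely continuous on $[t_0,t_{\max})$. It is unbounded if $t_{\max}<\infty$. It is unique by Lemma 2.3(i) below, and we write $x_t=\phi(t,t_0,x_{t_0};d)$.

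**Definition 2.1:** *System (1.1) is **Robustly Forward Complete (RFC)** if, for each $R$, the solutions with $(t_0,x_{t_0})\in B_R$ and $d\in M_D$ exist on $[t_0,t_0+R]$ and have a common bound there.*

For $x\in X_\tau$, $v\in\mathbb R^n$ and small $h>0$, let $E_h(x;v)(\theta)$ equal $x(\theta+h)$ if $\theta\le-h$, and $x(0)+(\theta+h)v$ otherwise. For $V:\mathbb R^+\times X_\tau\to\mathbb R$ put
$$V^0(t,x;v)=\limsup_{h\to0^+,\ \|y\|\to0}\frac{V(t+h,E_h(x;v)+hy)-V(t,x)}{h}.$$
When $f$ or $H$ is applied to $x\in X_\tau$, it acts on the restriction of $x$ to $[-r,0]$.

**Definition 2.2:** *A continuous $V:\mathbb R^+\times X\to\mathbb R^+$ is **almost Lipschitz on bounded sets** if there are non-decreasing functions $M$, $P$ and $G\ge1$ such that, for $(t,x),(t,y)\in B_R$:*

**(L1)** $|V(t,x)-V(t,y)|\le M(R)\|x-y\|$;

**(L2)** *if $x$ is absolutely continuous and $\ell=\operatorname{ess\,sup}|\dot x|<\infty$, then $|V(t+h,x)-V(t,x)|\le hP(R)(1+\ell)$ for $0\le h\le1/G(R+\ell)$.*

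The first two lemmas use only (H1)–(H3). In particular, they do not use $f(t,0,d)=0$.

**Lemma 2.3:**

**(i)** *If $x,y$ are solutions for the same disturbance and $(t,x_t),(t,y_t)\in B_R$ on $[t_0,t_1]$, then $\|x_t-y_t\|\le e^{L_R(t-t_0)}\|x_{t_0}-y_{t_0}\|$ there.*

**(ii)** *On $[t_0,t_1]$, every disturbance is an a.e. limit of step disturbances.*

**(iii)** *Let $x$ be a solution on $[t_0,t_1]$ for $d$, and let $d_k\to d$ a.e. The solutions for $d_k$ with the same initial data exist on $[t_0,t_1]$ for large $k$ and converge uniformly to $x$.*

**Proof:** Let $x,y$ be solutions for $d,\bar d$ that stay in $B_R$, and put $\epsilon(t)=|f(t,x_t,d(t))-f(t,x_t,\bar d(t))|$. By (H1), $\frac{d}{dt}|x-y|^2\le2L_R\|x_t-y_t\|^2+4R\,\epsilon(t)$ a.e. Integrating, maximizing over the history and using Gronwall's inequality, we get
$$\|x_t-y_t\|^2\le e^{2L_R(t-t_0)}\Big(\|x_{t_0}-y_{t_0}\|^2+4R\int_{t_0}^{t}\epsilon\Big). \tag{2.1}$$
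This proves (i).

For (iii), take $R=t_1+1+\max\|x_t\|$ and $\bar d=d_k$. Then $\int_{t_0}^{t_1}\epsilon\to0$ by continuity in $d$, (H2) and dominated convergence. For large $k$, (2.1) keeps $y$ within $1/2$ of $x$ as long as $\|y_t\|\le R$. So $\|y_t\|$ cannot reach $R$, and $y$ exists and satisfies (2.1) on all of $[t_0,t_1]$.

For (ii), take $\mathbb R^l$-valued step functions $c_k\to d$ a.e. Replace each value $c$ of $c_k$ by a point of $D$ within $\operatorname{dist}(c,D)+1/k$ of $c$. The result satisfies $|d_k-d|\le2|c_k-d|+1/k$. ◁

Thus a bound on a continuous function of $x_t$ that holds for all step disturbances holds for all disturbances. This applies in particular to the bounds in Definition 2.1.

The next lemma is the familiar link between the derivatives of Dini and Driver (cf. [2,6,14]). Since (H3) gives right-continuity only for a frozen state, we include an argument based on Minty's monotonicity device [13].

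**Lemma 2.4:** *Let $x$ be a solution for a step disturbance $d$, extended as a constant to the left of $t_0-r$, and let $\hat x_t\in X_\tau$ be its history of length $r+\tau$. For any $V:\mathbb R^+\times X_\tau\to\mathbb R$ and every $t\in[t_0,t_{\max})$,*
$$D^+\,V(t,\hat x_t)\le V^0\big(t,\hat x_t;f(t,x_t,d(t))\big).$$
*Equality holds if $\tau=0$ and $V$ satisfies (L1).*

**Proof:** Put $d_0=d(t)$ and $v=f(t,x_t,d_0)$. Let $w$ be a cluster value of the bounded function $f(s,x_s,d_0)$ as $s\to t^+$, and regard $z=v-w$ as a constant history. Apply (H1) at time $s$ to $x_s$ and $x_t+\varepsilon z$, with $0<\varepsilon\le1$ and $R$ large. Passing to the limit by (H3) gives
$$\varepsilon\langle z,\ f(t,x_t+\varepsilon z,d_0)-w\rangle\le L_R\,\varepsilon^2|z|^2 .$$
Divide by $\varepsilon$ and let $\varepsilon\to0$ to get $|z|^2\le0$. Hence $f(s,x_s,d_0)\to v$, and $x$ has right derivative $v$ at $t$.

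It follows that $\hat x_{t+h}=E_h(\hat x_t;v)+hy_h$ with $\|y_h\|\to0$, which gives the inequality. Under (L1), replacing $y_h$ by $y$ changes the difference quotient by $O(\|y-y_h\|)$, which gives equality. ◁

**Lemma 2.5:** *On $[t_0,t_1]$, let $v$ be lower semi-continuous and right-continuous, and let $z$ be continuous with a right derivative $\dot z$. Suppose that $v(t_0)\le z(t_0)$, and that $D^+v(t)<\dot z(t)$ whenever $t<t_1$ and $v(t)=z(t)$. Then $v\le z$.*

**Proof:** Suppose $v(t)>z(t)$. The set $\{s\in[t_0,t]:v(s)\le z(s)\}$ is closed and non-empty, so it has a largest element $s<t$. But $v<z$ just to the right of $s$: by right-continuity if $v(s)<z(s)$, and by the assumed inequality if $v(s)=z(s)$. This is a contradiction. ◁

For $p=(t,x)$ and $p'=(t',x')$ in $\mathbb R^+\times X$, define
$$y_{s,d}(p)=\|H(t+s,\phi(t+s,t,x;d))\|_{\mathcal Y},$$
$$\Delta(p,p')=|t-t'|+\|x-x'\|+\omega_x(|t-t'|)+\omega_{x'}(|t-t'|).$$
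Since $\omega_{x'}\le\omega_x+2\|x-x'\|$, we have $\Delta(p,p')\to0$ as $p'\to p$.

**Lemma 2.6:** *If (1.1) satisfies (H1)–(H4) and is RFC, there is a non-decreasing function $\Lambda\ge1$ such that*
$$|y_{s,d}(p)-y_{s,d}(p')|\le\Lambda(R)\,\Delta(p,p')$$
*for all $p,p'\in B_R$, $s\in[0,R]$ and all disturbances $d$.*

**Proof:** We may assume $h=t'-t\ge0$. Let $\xi,\xi'$ be the solutions from $p,p'$ for $d$. By RFC they stay in some $B_N$ up to time $2R$, with $N$ depending only on $R$. By (H2), on $[t-r,2R]$ the function $\xi$ varies by at most $m=\omega_x(h)+L_Nh$ over any interval of length $h$. Hence $\|\xi_{t'}-x\|\le m$ and $\|\xi_{t'+s}-\xi_{t+s}\|\le m$. Lemma 2.3(i), applied from time $t'$, gives
$$\|\xi'_{t'+s}-\xi_{t+s}\|\le e^{L_NR}(\|x'-x\|+m)+m .$$
Now apply (H4), and let $\Lambda(R)$ be the least admissible constant that is at least $1$. ◁

**Definition 2.7:** *$H$ is **equivalent to the finite-dimensional mapping** $g$ if $g:[-r,\infty)\times\mathbb R^n\to\mathbb R^k$ is continuous, $g(t,0)=0$, and for some $b_1,b_2\in K_\infty$ and all $(t,x)$,*
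$$b_1(|g(t,x(0))|)\le\|H(t,x)\|_{\mathcal Y}\le b_2\Big(\max_{\theta\in[-r,0]}|g(t+\theta,x(\theta))|\Big).$$

*The rest of this section is not used for the main theorem.*

Given a continuous positive definite $\rho$, put $\rho_0(s)=\frac12\min\{\rho(s),s\}$. Then $\eta(s)=\int_1^s dv/\rho_0(v)$ is an increasing bijection $(0,\infty)\to\mathbb R$. As in [11], define
$$\sigma_\rho(s,t)=\eta^{-1}(\eta(s)-t),\qquad\sigma_\rho(0,t)=0,\qquad t\in\mathbb R .$$
This is the flow of $\dot z=-\rho_0(z)$. It is of class $KL$, also after any shift in $t$, and its positive trajectories satisfy $\dot z>-\rho(z)$.

The following lemma is due to Karafyllis and Tsinias [9].

**Lemma 2.8:** *Let $\psi:\mathbb R^+\times\mathbb R^+\to\mathbb R^+$ be non-decreasing in each variable, with $\psi(t,s)\to0$ as $s\to0^+$ for each $t$. Then $\psi(t,s)\le a(\beta(t)s)$ for some $a\in K_\infty$, $\beta\in K^+$.*

**Proof:** Choose a continuous $\beta\ge1$ so large that $\psi(t,t/\beta(t))\le1/(1+t)$. For every $T\ge v$ we have $\sup_t\psi(t,v/\beta(t))\le\max\{\psi(T,v),1/(1+T)\}$. So this supremum is finite, is non-decreasing in $v$, and tends to $0$ with $v$. Let $a$ be a $K_\infty$ majorant of it. ◁

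**Lemma 2.9:** *Let $H$ be equivalent to $g$, and let $\sigma\in KL$, $\beta\in K^+$. There are $\hat\sigma\in KL$ and $\hat\beta\in K^+$ with the following property. If a continuous $x$ and a function $w\ge0$ satisfy*
$$|g(t,x(t))|\le\max\Big\{\sigma(\beta(t_0)\|x_{t_0}\|,t-t_0),\ \sup_{t_0\le s\le t}\sigma(w(s),t-s)\Big\}$$
*on $[t_0,t_1)$, then $\|H(t,x_t)\|_{\mathcal Y}$ obeys the same bound with $\hat\sigma,\hat\beta$. If $g$ is periodic in $t$ and $\beta\equiv1$, one can take $\hat\beta\equiv1$.*

**Proof:** By Lemma 2.8, there are $a\in K_\infty$, $\beta_1\in K^+$ with $|g(s,\xi)|\le a(\beta_1(t_0)|\xi|)$ for $-r\le s\le t_0$. If $g$ is periodic we can take $\beta_1\equiv1$. Put $\hat\beta=\max\{\beta,\beta_1\}$ and
$$\hat\sigma(v,t)=b_2\big(\sigma(v,\max\{t-r,0\})+e^{r-t}a(v)\big).$$
At the times in $[t-r,t]$ that are at least $t_0$, use the assumed bound. At earlier times, which occur only if $t-t_0<r$, use the bound by $a$. ◁

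## 3. Robust Global Asymptotic Output Stability (RGAOS)

We recall the stability notions of [8]. Let $\mathcal M$ be $M_D$ or $\tilde M_D$.

**Definition 3.1:** *System (1.1) is (non-uniformly in time) **RGAOS with disturbances in** $\mathcal M$ if it is RFC and the following hold, uniformly in $d\in\mathcal M$, for all $R\ge0$ and $\varepsilon>0$.*

**P1** *The functions $y_{s,d}$, $s\ge0$, have a common bound on $B_R$.*

**P2** *There is $\delta>0$ such that $y_{s,d}(t,x)\le\varepsilon$ for $t\le R$, $\|x\|\le\delta$, $s\ge0$.*

**P3** *There is $T$ such that $y_{s,d}\le\varepsilon$ on $B_R$ for $s\ge T$.*

*It is **uniformly** RGAOS (**URGAOS**) if, in addition, for some $\sigma\in KL$ and all $t,x,s$ and $d\in\mathcal M$,*
$$y_{s,d}(t,x)\le\sigma(\|x\|,s). \tag{3.1}$$

For $t\ge\tau$, let $S(t)$ be the set of $x\in X_\tau$ for which some $d\in\tilde M_D$ gives
$$x(\theta)=x(-\tau)+\int_{-\tau}^{\theta}f(t+s,x_s,d(\tau+s))\,ds,\qquad\theta\in[-\tau,0].$$

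The main theorem is Theorem 3.5 of [8], with statement (f) added to organize the proof. Inequalities hold for all values of their arguments unless a range is given.

**Theorem 3.2:** *For system (1.1) under (H1)–(H4), the following are equivalent.*

**(a)** *The system is RGAOS with disturbances in $M_D$.*

**(b)** *The system is RGAOS with disturbances in $\tilde M_D$.*

**(c)** *The system is RFC, and there are $a_1,a_2\in K_\infty$, $\beta\in K^+$, a continuous positive definite $\rho$ and a functional $V$, almost Lipschitz on bounded sets, with*
$$a_1(\|H(t,x)\|_{\mathcal Y})\le V(t,x)\le a_2(\beta(t)\|x\|), \tag{3.2}$$
$$V^0(t,x;f(t,x,d))\le-\rho(V(t,x)). \tag{3.3}$$

**(d)** *Statement (c) holds with $\rho(s)=s$.*

**(e)** *The system is RFC, and there are $\tau\ge0$, a lower semi-continuous $V:\mathbb R^+\times X_\tau\to\mathbb R^+$, functions $a_1,a_2,\beta,\rho$ as in (c), $\mu\in\mathcal E$, and $\gamma\in K^+$ with $\Gamma(t):=\int_0^t\gamma\to\infty$, such that (3.2) holds on $\mathbb R^+\times X_\tau$ and*
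$$V^0(t,x;f(t,x,d))\le-\gamma(t)\rho(V(t,x))+\gamma(t)\mu(\Gamma(t))\quad\text{for }t\ge\tau,\ x\in S(t),\ d\in D. \tag{3.4}$$

**(f)** *The system is RFC and P3 holds for step disturbances.*

*Moreover:*

**i)** *If $H$ is equivalent to $g$, the lower bound in (3.2) may be replaced in (c), (d) and (e) by*
$$a_1(|g(t,x(0))|)\le V(t,x). \tag{3.5}$$

**ii)** *RFC may be omitted from (c) and (d) if, for some $a\in K_\infty$, $\nu\in K^+$ and $R_0\ge0$,*
$$a(\nu(t)|x(0)|)\le V(t,x)+R_0 . \tag{3.6}$$

A system is called $T$-periodic (autonomous) if $f$ and $H$ are $T$-periodic in (independent of) $t$.

**Theorem 3.3:** *For system (1.1) under (H1)–(H4), the following are equivalent.*

**(a)** *The system is URGAOS with disturbances in $M_D$.*

**(b)** *The system is URGAOS with disturbances in $\tilde M_D$.*

**(c)** *Statement (c) of Theorem 3.2 holds with $\beta\equiv1$.*

**(d)** *The same holds with $\rho(s)=s$, and $V$ is $T$-periodic (independent of $t$) if the system is $T$-periodic (autonomous).*

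**(e)** *Statement (e) of Theorem 3.2 holds with $\beta\equiv\gamma\equiv1$ and $\mu\equiv0$, and for some constant $b\ge0$ we have $V^0(t,x;f(t,x,d))\le bV(t,x)$ on $\mathbb R^+\times X_\tau\times D$.*

*Assertion ii) of Theorem 3.2 remains valid, and so does i) if $g$ is periodic in $t$.*

## 4. Input-to-Output Stability (IOS)

For (1.2) we make the following assumptions, all contained in (S1)–(S7) of [8].

**(S1)** $H$ satisfies (H4). For each $b\ge0$, $f$ satisfies (H1)–(H3) when $(u,d)\in U_b\times D$ is regarded as the disturbance, with $A$ independent of $b$.

**(S2)** $|f(t,x,u,d)-f(t,x,u',d)|\le L_R|u-u'|$ for $(t,x)\in B_R$, $u,u'\in U_R$, $d\in D$.

**(S3)** $U$ is a cone: $cu\in U$ whenever $u\in U$ and $c\ge0$.

Let $k(t,x)\ge0$ be continuous and Lipschitz in $x$ on each $B_R$, with $k(t,0)=0$. By (S1)–(S3), the *feedback system*
$$\dot x(t)=f\big(t,x_t,k(t,x_t)w(t),d(t)\big), \tag{4.1}$$
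with disturbance $(w,d)\in U_1\times D$, satisfies (H1)–(H3). This auxiliary system is a device of Sontag and Wang [16], and our cycle of implications is that of [8].

System (1.2) is *RFC from the input* if Definition 2.1 holds with the bound also uniform over measurable $u:\mathbb R^+\to U_R$. The estimates below refer to all initial data, all $(u,d)\in M_U\times M_D$ and all $t\in[t_0,t_{\max})$.

**Definition 4.1:** *System (1.2) is (non-uniformly in time) **IOS** if it is RFC from the input and there are $\sigma\in KL$, $\beta,\delta\in K^+$, $\gamma\in K$ with*
$$\|Y(t)\|_{\mathcal Y}\le\max\Big\{\sigma(\beta(t_0)\|x_{t_0}\|,t-t_0),\ \sup_{t_0\le s\le t}\gamma(\delta(s)|u(s)|)\Big\}. \tag{4.2}$$
*It is **uniformly** IOS (**UIOS**) if this holds with $\beta\equiv\delta\equiv1$.*

**Theorem 4.2:** *For system (1.2) under (S1)–(S3), the following are equivalent.*

**(a)** *The system is RFC from the input, and there are $\sigma\in KL$, $\beta,\lambda\in K^+$, $\chi\in K$ with*
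$$\|Y(t)\|_{\mathcal Y}\le\max\Big\{\sigma(\beta(t_0)\|x_{t_0}\|,t-t_0),\ \sup_{t_0\le s\le t}\sigma\big(\beta(s)\chi(\lambda(s)|u(s)|),t-s\big)\Big\}. \tag{4.3}$$

**(b)** *The system is IOS.*

**(c)** *There are a locally Lipschitz $\theta\in K_\infty$ and $\lambda,\mu\in K^+$ such that (4.1), with $k(t,x)=\theta(\|x\|)/\lambda(t)$ and output map $(H(t,x),\mu(t)x)$, is RGAOS with disturbances in $\tilde M_{U_1\times D}$.*

**(d)** *There are $V$, almost Lipschitz on bounded sets, $a_1,a_2,a_3\in K_\infty$ and $\beta,\delta,\mu\in K^+$ with*
$$a_1(\|H(t,x)\|_{\mathcal Y}+\mu(t)\|x\|)\le V(t,x)\le a_2(\beta(t)\|x\|), \tag{4.4}$$
$$V^0(t,x;f(t,x,u,d))\le-V(t,x)+a_3(\delta(t)|u|). \tag{4.5}$$

**(e)** *The system is RFC from the input, and there are $V,a_1,a_2,\beta,\rho$ of the classes in Theorem 3.2(c), $\zeta\in K_\infty$ and $\delta\in K^+$ such that (3.2) holds and*
$$\zeta(\delta(t)|u|)\le V(t,x)\ \Longrightarrow\ V^0(t,x;f(t,x,u,d))\le-\rho(V(t,x)). \tag{4.6}$$

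*Moreover, if $H$ is equivalent to $g$, the lower bound in (e) may be replaced by (3.5). RFC may be omitted from (e) if (3.6) holds, and from (a) if (3.6) holds with $\|H\|_{\mathcal Y}$ in place of $V$.*

For the uniform property we need hypothesis (S8) of [8]:

**(S4)** $\|x\|\le a(\|H(t,x)\|_{\mathcal Y})+R_0$ for some $a\in K_\infty$, $R_0\ge0$.

**Theorem 4.3:** *For a $T$-periodic system (1.2) under (S1)–(S4), the following are equivalent.*

**(a)** *Estimate (4.3) holds with $\beta\equiv\lambda\equiv1$ and some $\sigma\in KL$, $\chi\in K_\infty$.*

**(b)** *The system is UIOS.*

**(c)** *For some locally Lipschitz $\theta\in K_\infty$, system (4.1) with $k(t,x)=\theta(\|H(t,x)\|_{\mathcal Y})$ and output map $H$ is URGAOS with disturbances in $\tilde M_{U_1\times D}$.*

**(d)** *Some $T$-periodic $V$, almost Lipschitz on bounded sets, satisfies (3.2) and (4.5) with $\beta\equiv\delta\equiv1$.*

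**(e)** *Some $V$, almost Lipschitz on bounded sets, satisfies (3.2) and (4.6) with $\beta\equiv\delta\equiv1$.*

*If $H$ is equivalent to a $T$-periodic $g$, the lower bounds in (d) and (e) may be replaced by (3.5).*

The sufficiency parts rest on the following estimate (cf. Theorem 4.6 in [8]).

**Lemma 4.4:** *Under (S1)–(S3), if a continuous $V\ge0$ satisfies (4.6), then*
$$V(t,x_t)\le\max\Big\{\sigma_\rho(V(t_0,x_{t_0}),t-t_0),\ \sup_{t_0\le s\le t}\sigma_\rho\big(\zeta(\delta(s)|u(s)|),t-s\big)\Big\}.$$

**Proof:** Fix $t$, let $c$ exceed the right-hand side, and put $z(s)=\sigma_\rho(c,s-t)$. By the flow property, $V(t_0,x_{t_0})\le z(t_0)$ and $|u(s)|\le b(s):=\zeta^{-1}(z(s))/\delta(s)$ on $[t_0,t]$.

Take step functions $(u_k,d_k)\to(u,d)$ a.e. with values in $U\times D$, and step functions $b_k\to b$ with $0<b_k\le b$. Replacing $u_k$ by $b_ku_k/\max\{b_k,|u_k|\}\in U$, we may assume $|u_k|\le b$. Along the corresponding solutions, (4.6) applies whenever $V=z$. Lemmas 2.4 and 2.5 therefore give $V\le z$ along them. By Lemma 2.3(iii), $V(t,x_t)\le z(t)=c$. ◁

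## 5. Conclusions

Under (H1)–(H4), robust forward completeness and attractivity for step disturbances suffice to make the supremum (1.3) an exponentially decreasing Lyapunov functional that is almost Lipschitz on bounded sets. The only choice to be made is that of the slopes of $a_1$. Together with a first-contact argument, this gives the characterizations of RGAOS and URGAOS in [8]. Under the input hypotheses of Section 4 it also gives those of IOS and, for periodic systems satisfying (S4), of UIOS.

## References

[1] P. Bachmann and A. Mironchenko, "Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems", arXiv:2611.12601, 2026.

[2] R. D. Driver, "Existence and stability of solutions of a delay-differential system", *Arch. Rational Mech. Anal.*, 10, 1962, 401–426.

[3] I. Haidar and P. Pepe, "Lyapunov–Krasovskii characterization of the input-to-state stability for switching retarded systems", *SIAM J. Control Optim.*, 59, 2021, 2997–3016. See also arXiv:2209.06489.

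[4] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.

[5] I. Karafyllis, "The non-uniform in time small-gain theorem for a wide class of control systems with outputs", *Eur. J. Control*, 10, 2004, 307–323.

[6] I. Karafyllis, "Lyapunov theorems for systems described by retarded functional differential equations", arXiv:math/0506368, 2005.

[7] I. Karafyllis and Z.-P. Jiang, *Stability and Stabilization of Nonlinear Systems*, Springer, 2011, Chapter 3.

[8] I. Karafyllis, P. Pepe and Z.-P. Jiang, "Stability results for systems described by retarded functional differential equations", arXiv:math/0612211, 2006.

[9] I. Karafyllis and J. Tsinias, "A converse Lyapunov theorem for nonuniform in time global asymptotic stability and its application to feedback stabilization", *SIAM J. Control Optim.*, 42, 2003, 936–965.

[10] C. M. Kellett, "Classical converse theorems in Lyapunov's second method", arXiv:1502.04809, 2015.

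[11] Y. Lin, E. D. Sontag and Y. Wang, "A smooth converse Lyapunov theorem for robust stability", *SIAM J. Control Optim.*, 34, 1996, 124–160.

[12] J. L. Massera, "On Liapounoff's conditions of stability", *Ann. of Math.*, 50, 1949, 705–721; "Contributions to stability theory", *ibid.*, 64, 1956, 182–206.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space", *Duke Math. J.*, 29, 1962, 341–346.

[14] P. Pepe, "On Liapunov–Krasovskii functionals under Carathéodory conditions", *Automatica*, 43, 2007, 701–706.

[15] E. D. Sontag, "Comments on integral variants of ISS", *Systems Control Lett.*, 34, 1998, 93–100.

[16] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property", *Systems Control Lett.*, 24, 1995, 351–359.

[17] A. R. Teel and L. Praly, "A smooth Lyapunov function from a class-KL estimate involving two positive semidefinite functions", *ESAIM Control Optim. Calc. Var.*, 5, 2000, 313–367.

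[18] T. Yoshizawa, *Stability Theory by Liapunov's Second Method*, Mathematical Society of Japan, 1966.

## Appendix

**Proof of Theorem 3.2:** Each of (a) and (b) contains (f), and (d) implies (c). Statement (c) gives (e) with $\tau=0$, $\gamma\equiv1$, $\mu\equiv0$. It remains to show that (f) implies (a), (b) and (d), and that (e) implies (f).

*Proof of (f) ⇒ (a), (b), (d).* By Lemma 2.3, P3 holds uniformly over all disturbances. Choose $T_1<T_2<\cdots$ with $T_q\ge q$ such that
$$y_{s,d}\le1/q\quad\text{on }B_q,\quad\text{for all }s\ge T_q\text{ and all }d. \tag{A1}$$
Put $C_q=e^{T_q}\Lambda(T_q)$, an increasing sequence with $C_q\ge1$. Let $a_1\in K_\infty$ have
$$\text{slope }\ \frac1{C_{q+1}}\ \text{ on }\Big[\frac1{q+1},\frac1q\Big]\quad(q\ge1),\qquad\text{slope }1\text{ on }[1,\infty).$$
Thus $a_1$ has Lipschitz constant $1$ on $\mathbb R^+$, and $1/C_{q+1}$ on $[0,1/q]$. Define
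$$V=\sup_{s\ge0,\ d}F_{s,d},\qquad F_{s,d}(p)=e^sa_1(y_{s,d}(p)), \tag{A2}$$
where $d$ runs over all disturbances. We claim that, for all $s$, $d$ and integers $k\ge1$,
$$|F_{s,d}(p)-F_{s,d}(p')|\le C_k\,\Delta(p,p')\qquad\text{for }p,p'\in B_k. \tag{A3}$$
If $s\le T_k$, this follows from Lemma 2.6 with $R=T_k$. Otherwise $T_q\le s\le T_{q+1}$ for some $q\ge k$. By (A1), both $y_{s,d}(p)$ and $y_{s,d}(p')$ then lie in $[0,1/q]$. So Lemma 2.6 with $R=T_{q+1}$ bounds the left-hand side by
$$e^{T_{q+1}}\,C_{q+1}^{-1}\,\Lambda(T_{q+1})\,\Delta(p,p')=\Delta(p,p').$$
This proves (A3).

Since $F_{s,d}(t,0)=0$, (A3) shows that $V$ is finite, that $V(t,0)=0$, and that
$$|V(p)-V(p')|\le M(R)\,\Delta(p,p')\qquad\text{on }B_R, \tag{A4}$$
for some continuous non-decreasing $M\ge1$. Hence $V$ is continuous and satisfies (L1). It satisfies (L2) with $P(R)=2M(R+1)$ and $G\equiv1$, because $\omega_x(h)\le\ell h$. Taking $s=0$ in (A2) and $p'=(t,0)$ in (A4) gives
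$$a_1(\|H(t,x)\|_{\mathcal Y})\le V(t,x)\le M(t)M(\|x\|)\|x\|. \tag{A5}$$
So (3.2) holds with $\beta=M$ and $a_2(s)=sM(s)$.

Next, let $\tilde d$ equal $d$ before time $t+h$ and an arbitrary disturbance $\bar d$ from then on. Then $F_{s,\bar d}(t+h,\phi(t+h,t,x;d))=e^{-h}F_{s+h,\tilde d}(t,x)$. Therefore
$$V(t+h,\phi(t+h,t,x;d))\le e^{-h}V(t,x). \tag{A6}$$
For constant $d$, the equality in Lemma 2.4 turns (A6) into (3.3) with $\rho(s)=s$. This proves (d). Finally, (3.2) and (A6) give, for every disturbance,
$$y_{s,d}(t,x)\le a_1^{-1}\big(e^{-s}a_2(\beta(t)\|x\|)\big). \tag{A7}$$
This implies P1–P3, and hence (a) and (b).

*Proof of (e) ⇒ (f).* Fix $R$ and $\varepsilon>0$. All constants and times below depend only on $R$ and $\varepsilon$. Consider a solution starting in $B_R$, for a step disturbance $d$. For $t\ge t_1:=R+\tau$, its history $\hat x_t\in X_\tau$ belongs to $S(t)$, with the shifted disturbance $d(t-\tau+\cdot)$. By Lemma 2.4, the lower semi-continuous function $v(t)=V(t,\hat x_t)$ satisfies
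$$D^+v(t)\le\gamma(t)\big(\mu(\Gamma(t))-\rho(v(t))\big),\qquad t\ge t_1 .$$
In particular $D^+v<\infty$, so $v$ is also right-continuous.

By RFC and (3.2), $v(t_1)\le c_0$ for some $c_0>\varepsilon$. Lemma 2.5 with $z(t)=c_0+\int_0^{\Gamma(t)}\mu$ gives $v\le c_1:=c_0+\int_0^\infty\mu$ on $[t_1,\infty)$.

Let $m>0$ be the minimum of $\rho$ on $[\varepsilon,c_1]$. Choose $t_2\ge t_1$ so that $\mu(\Gamma(t))<m/2$ for $t\ge t_2$, and now take
$$z(t)=\max\Big\{\varepsilon,\ c_1-\frac m2\big(\Gamma(t)-\Gamma(t_2)\big)\Big\},\qquad t\ge t_2 .$$
Where $v=z$ we have $D^+v<-m\gamma/2\le\dot z$. So $v\le z$ by Lemma 2.5. Since $\Gamma\to\infty$, there is $t_3$ such that $v(t)\le\varepsilon$ for $t\ge t_3$. Then $\|Y(t)\|_{\mathcal Y}\le a_1^{-1}(\varepsilon)$ for $t\ge t_3$, which proves (f).

*Proof of i).* The lower bound in (3.2) implies (3.5) with $a_1\circ b_1$ in place of $a_1$. Conversely, under (3.5) the last step above gives $\|Y(t)\|_{\mathcal Y}\le b_2(a_1^{-1}(\varepsilon))$ for $t\ge t_3+r$, so (f) still follows.

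*Proof of ii).* For step disturbances, apply (3.3) and Lemmas 2.4 and 2.5 with any constant $z>V(t_0,x_{t_0})$. This gives $V(t,x_t)\le V(t_0,x_{t_0})$ on $[t_0,t_{\max})$. By Lemma 2.3 the same holds for all disturbances. Then (3.6) gives
$$|x(t)|\le\frac{1}{\nu(t)}\,a^{-1}\big(a_2(\beta(t_0)\|x_{t_0}\|)+R_0\big),$$
and RFC follows. ◁

**Proof of Theorem 3.3:** The implications (d) ⇒ (c) ⇒ (e) are immediate, with $\tau=b=0$. Each of (a) and (b) implies

(∗) *the system is RFC and (3.1) holds for step disturbances.*

*(∗) ⇒ (a), (b), (d).* By Lemma 2.3, (3.1) holds for all disturbances, which gives (a) and (b). In the construction above, choose $T_q$ with $\sigma(q,T_q)\le1/q$. Then (A1) holds for $\|x\|\le q$ and all $t\ge0$. The two cases used for (A3) give $F_{s,d}(t,x)\le C_k\,y_{s,d}(t,x)\le C_k\,\sigma(\|x\|,0)$ for $\|x\|\le k$ and all $t$. So $V(t,x)\le a_2(\|x\|)$ for some $a_2\in K_\infty$.

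If the system is $T$-periodic, then $y_{s,d}(t+T,x)=y_{s,d(\cdot+T)}(t,x)$, and every disturbance has the form $d(\cdot+T)$. So the supremum (A2) is $T$-periodic, whatever the choice of $a_1$. For an autonomous system this holds for every $T$.

*(e) ⇒ (∗).* Let $d$ be a step disturbance and $v(t)=V(t,\hat x_t)$, as in Lemma 2.4. We may assume $c:=a_2(\|x_{t_0}\|)>0$. We have $v(t_0)\le c$ and $D^+v\le bv$ for $t\ge t_0$, and $D^+v\le-\rho(v)$ for $t\ge t_0+\tau$. Apply Lemma 2.5 with $z=ce^{(b+1)(t-t_0)}$ up to time $t_0+\tau$, and with a trajectory of $\sigma_\rho$ afterwards. Since $\sigma_\rho(s,t)\ge s$ for $t\le0$, we obtain
$$v(t)\le\sigma_\rho\big(e^{(b+1)\tau}a_2(\|x_{t_0}\|),\ t-t_0-\tau\big),\qquad t\ge t_0 .$$
This gives (3.1), directly under (3.2) and through Lemma 2.9 under (3.5). Assertion ii) is proved as before. ◁

**Proof of Theorem 4.2:** We give $\mathcal Y\times X$ the sum norm.

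*(a) ⇒ (b).* Apply Lemma 2.8 to $\psi(t,v)=\max_{s\le t}\sigma(\beta(s)\chi(\lambda(s)v),0)$. If (3.6) holds for $\|H\|_{\mathcal Y}$, then (4.3) bounds $|x(t)|$ and so already implies RFC from the input.

*(b) ⇒ (c).* By RFC from the input, there are $c>0$ and $\kappa\in K_\infty$ with
$$\|x_t\|\le c+\kappa\Big(\max\Big\{t,\ \|x_{t_0}\|,\ \sup_{[t_0,t]}|u|\Big\}\Big).$$
Choose a locally Lipschitz $\theta\in K_\infty$ with $\kappa(\theta(s))\le s/2$. Put $N=2c+2\kappa$ and $\lambda(t)=1+e^t\delta(t)\theta(N(t))$. Choose a locally Lipschitz $\mu\in K^+$ with $\mu(t)\le e^{-t}/N(t)$.

A solution of (4.1) solves (1.2) with $|u(t)|\le\theta(\|x_t\|)/\lambda(t)$. Hence $m=\max_{t_0\le s\le t}\|x_s\|$ satisfies $m\le c+\kappa(\max\{t,\|x_{t_0}\|\})+m/2$. Thus $\|x_t\|\le N(\max\{t,\|x_{t_0}\|\})$, and (4.1) is RFC.

If the solution starts in $B_R$ and $t\ge R$, then $\|x_t\|\le N(t)$ and $\delta(t)|u(t)|\le e^{-t}$. Applying (4.2) from any time $t_1\ge R$, we get for $t\ge t_1$
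$$\|Y(t)\|_{\mathcal Y}+\mu(t)\|x_t\|\le\sigma(\beta(t_1)N(t_1),t-t_1)+\gamma(e^{-t_1})+e^{-t_1}.$$
Taking first $t_1$ and then $t$ large gives P3. Theorem 3.2 now gives (c).

*(c) ⇒ (d).* Decrease $\mu$ so that it is locally Lipschitz. The extended output map then satisfies (H4). Theorem 3.2(d) and (S3) provide $V$ satisfying (4.4) and
$$V^0(t,x;f(t,x,u,d))\le-V(t,x)\qquad\text{whenever }|u|\le k(t,x). \tag{A8}$$
Note that $\|E_h(x;v)-E_h(x;v')\|\le h|v-v'|$. So (L1), (S2) and the case $u=0$ of (A8) give
$$V^0(t,x;f(t,x,u,d))\le-V(t,x)+M(R+1)L_R|u|\qquad\text{for }(t,x)\in B_R,\ u\in U_R. \tag{A9}$$
If $|u|>k(t,x)$, we may take $R=t+|u|+\theta^{-1}(|u|\max_{[0,t]}\lambda)$. Lemma 2.8 then bounds the last term of (A9) by some $a_3(\delta(t)|u|)$. With (A8), this proves (4.5).

*(d) ⇒ (e).* Inequality (4.5) gives (4.6) with $\zeta=2a_3$ and $\rho(s)=s/2$. Inequality (4.4) gives (3.2) and (3.6). Whenever (3.6) and (4.6) hold, Lemma 4.4 and the upper bound on $V$ give a bound on $|x(t)|$ that implies RFC from the input. This also proves that RFC may be omitted from (e) under (3.6).

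*(e) ⇒ (a).* We may assume $\beta\ge1$. Lemma 4.4 gives (4.3) with $\sigma(s,t)=a_1^{-1}(\sigma_\rho(a_2(s),t))$, $\chi=a_2^{-1}\circ\zeta$ and $\lambda=\delta$. Under (3.5), apply Lemma 2.9 as well. ◁

**Proof of Theorem 4.3:** The implications (d) ⇒ (e) ⇒ (a) use the same choices as above, with all weights equal to $1$. Statement (a) gives (4.2) with $\gamma(s)=\sigma(\chi(s),0)$. By (S4) it also gives RFC from the input, so (b) holds.

*(b) ⇒ (c).* Choose a locally Lipschitz $\theta\in K_\infty$ with $\gamma(\theta(s))\le s/2$. Along (4.1), the function $y(t)=\|Y(t)\|_{\mathcal Y}$ satisfies
$$y(t)\le\max\Big\{\sigma(\|x_{t_1}\|,t-t_1),\ \tfrac12\max_{[t_1,t]}y\Big\},\qquad t_0\le t_1\le t<t_{\max}.$$
Let $\|x_{t_0}\|\le R$. Taking $t_1=t_0$ and maximizing gives $y\le\sigma(R,0)$. By (S4), $\|x_t\|\le N:=a(\sigma(R,0))+R_0$, so (4.1) is RFC.

Given $\varepsilon>0$, choose $T'$ with $\sigma(N,T')\le\varepsilon$. Induction on $j$, with $t_1=t_0+jT'$, shows that $y(t)\le\max\{\varepsilon,2^{-j}\sigma(R,0)\}$ for $t\ge t_0+jT'$. So statement (f) of Theorem 3.2 holds for (4.1). The resulting functional (A2) is $T$-periodic, so $M(t)$ can be replaced by $M(T)$ in (A5). Then (A7) holds with a constant $\beta$, which is URGAOS.

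*(c) ⇒ (d).* Theorem 3.3(d) provides a $T$-periodic $V$ that satisfies (3.2) with $\beta\equiv1$, as well as (A8) and (A9). By periodicity it suffices to check (4.5) for $t\le T$. If $|u|>k(t,x)$, then (S4) allows us to take $R=T+|u|+a(\theta^{-1}(|u|))+R_0$ in (A9). The last term of (A9) is then a non-decreasing function of $|u|$ that tends to $0$ with $|u|$. Any $K_\infty$ majorant of it serves as $a_3$. ◁
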